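# The Leading Constant for Finding Champions in Tournament Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A champion, or Copeland winner, of a tournament on $n$ players is a player with the fewest losses. Beretta, Nardini, Trani and Venturini showed that finding a champion with $\ell\ge1$ losses takes $\Theta(\ell n)$ arc lookups, and they asked for the leading constant. We determine it. For deterministic algorithms that are correct on every tournament, the worst-case number of lookups is $(2+o(1))(\ell+1)(n-\ell)$ as $n\to\infty$, uniformly over $0\le\ell\le(n-1)/2$. A single algorithm, which is not given $\ell$, attains this bound and returns all champions. For randomized algorithms with a fixed error bound $\delta<1$ on every tournament, the optimal expected number of lookups is $(2-2\delta+o(1))\ell(n-\ell)$ as $\ell\to\infty$. Our bounds count lookups and do not concern running time.

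**Index Terms:** Tournament Graph, Copeland Winner, Query Complexity, Leading Constant.

## 1 Introduction

A *tournament graph* $T$ on a set $V$ of $n$ players has exactly one arc between any two players, directed from the winner of their match to the loser. An algorithm learns the result of a match through an *arc lookup*, and we then say that it *plays* the match. A *champion* is a player with the fewest losses. We write $\ell$ for that number of losses, so $0\le\ell\le(n-1)/2$.

Beretta *et al.* [1] studied how many lookups are needed to find a champion. They were motivated by ranking systems in which each lookup is a call to an expensive pairwise model. Their main theorem gives an algorithm that does not know $\ell$ and makes $O(\ell n)$ lookups for $\ell\ge1$, which is the optimal order. Their analysis yields at most $12\ell n$ lookups, while their certificate argument forces about $\ell n$. They left the leading constant as an open problem, and this article solves it.

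#### Our Contributions

- We prove that a deterministic algorithm that is correct on all tournaments needs $2(\ell+1)(n-\ell-\log n-5)$ lookups in the worst case, for each feasible $n$ and $\ell$ (Theorem 3.1).

- We give a deterministic algorithm that is not told $\ell$ and finds all champions within
$$\left(2+O\!\left(\frac{\log\log n}{\log n}\right)\right)(\ell+1)(n-\ell)$$
lookups (Theorem 4.1). Thus the complexity is $(2\ell+2+o(1))n$ for each fixed $\ell$, and $(2+o(1))\ell n$ when $\ell\to\infty$ and $\ell=o(n)$.

- We show that, as $\ell\to\infty$, allowing error probability $\delta$ lowers the optimal expected cost by exactly the factor $1-\delta$ (Theorem 3.3). In particular, zero-error randomization does not improve the constant in this regime.

The upper bound is asymptotic and is not meant for practical input sizes. It does not preserve the time and space bounds of [1].

Section 2 reviews earlier work, Section 3 proves the lower bounds, and Section 4 presents the algorithm. Section 5 extends it to top-$k$ retrieval, and Section 6 concludes. Throughout, $\log$ has base 2, no match is looked up twice, and $lost[v]$ is the number of losses of $v$ revealed so far.

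## 2 Related Work

Balasubramanian *et al.* [2] proved that finding a vertex of prescribed degree $k$, for $1\le k\le(n-1)/2$, takes $\Theta(kn)$ lookups. They also showed that finding an unbeaten player, or deciding that there is none, takes exactly $2n-\lfloor\log n\rfloor-2$ lookups; see also Procaccia [3].

When $\ell$ is unrestricted, nearly all arcs must be read. Gutin *et al.* [4] proved a bound of $\binom n2-O(n)$ using regular and almost regular tournaments. Related bounds are due to Goyal *et al.* [5] and Dey [6]. The randomized complexity is also quadratic [7]. With quantum queries, finding one champion costs $\Theta(n^{3/2})$ [8] and finding all of them costs $\Theta(n^2)$ [9].

Other parameters have been studied, including the size of the top cycle [6] and the number of faulty comparisons [10]. For the parameter $\ell$, we know of no improvement on [1].

#### Advancements over Previous Work

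The sharp constants above concern the two extremes $\ell=0$ and $\ell\approx n/2$. Our formula agrees with both and covers the whole range between them.

We borrow several ingredients. The deterministic adversary combines the classical knock-out adversary for unbeaten players [2], [3], the certificate argument of [1], [4], and the device of postponing a loss to a player's last matches, used for instance in [6]. The randomized bound adapts the hidden losses of the anomalous row construction in [1] and the arc reversal of [6], [7]. The algorithm uses multiplicative weights [11], the standard greedy construction of graphs of large girth, and Landau's count of the losses inside a set of players [12].

## 3 Lower Bounds

In this section an algorithm has to return only one champion. It may be designed for a particular $\ell$, but it must be correct on every tournament. Let $T_{n,\ell}$ be a tournament in which $2\ell+1$ players form a regular tournament and beat all other players. These $2\ell+1$ players are its champions, with $\ell$ losses each.

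### 3.1 Deterministic Lower Bound

**Theorem 3.1.** *Let $n\ge2\ell+1$. A deterministic algorithm that finds a champion of every $n$-vertex tournament makes at least $2(\ell+1)(n-\ell-\log n-5)$ lookups on some tournament whose champions lose exactly $\ell$ matches.*

We first record what the algorithm must know when it stops.

**Lemma 3.2.** *If the algorithm returns $c$, then for every $v\ne c$ the value $lost[v]$ is at least $lost[c]$ plus the number of unplayed matches of $c$.*

*Proof.* The answers are consistent with a tournament in which $c$ loses all its unplayed matches and $v$ wins all of its own. The player $c$ must be a champion there too. ∎

*Proof of Theorem 3.1.* If $n\le2\ell+3$, Lemma 3.2 forces $\ell(n-1)\ge2\ell^2$ lookups on $T_{n,\ell}$, which suffices. For $n\ge2\ell+4$ we use an adversary with two phases.

*First phase.* This lasts until exactly $2\ell+4$ players are unbeaten. An unbeaten player always defeats a beaten one, and matches between beaten players are decided arbitrarily. A match between two unbeaten players is an *elimination*. It is won by the player who has won fewer eliminations, with ties broken arbitrarily. The algorithm cannot stop in this phase, since any unbeaten player could still be the unique champion.

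By induction, a player who has won $i$ eliminations is the root of an elimination tree with at least $2^i$ vertices. So nobody wins more than $\log n$ eliminations. Let $W$ consist of $2\ell+1$ of the players left unbeaten, and call all other players *outsiders*. The number of matches played between outsiders is at least
$$n-2\ell-4-(2\ell+1)\log n. \tag{1}$$
No match inside $W$ has been played, and every member of $W$ has at least three unplayed matches against outsiders.

*Second phase.* Matches inside $W$ follow a regular tournament, and matches between outsiders are arbitrary. A member of $W$ is *open* while it has at least three unplayed matches against outsiders. Open players beat outsiders.

When $u\in W$ ceases to be open, it has two outsiders left to play. If no member of $W$ is still open, $u$ will beat both. Otherwise the adversary designates one of the two to beat $u$, and the other will lose to $u$. It designates the one that has been designated fewer times. There are at most $2\ell$ designations, so no outsider is designated more than $\ell$ times.

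After the algorithm stops, decide the remaining matches by the same rules. The last open player $c$ has $\ell$ losses, all inside $W$. The other members of $W$ have $\ell+1$ losses, and every outsider loses to at least $\ell+1$ members of $W$. Hence the algorithm returned $c$.

Suppose that $c$ was open when the algorithm stopped. Lemma 3.2 then gives $lost[v]\ge\ell+3$ for all $v\ne c$. For $\ell\ge1$ this is impossible for $v\in W$. For $\ell=0$ it requires $3(n-1)$ lookups, which suffices.

Otherwise every member of $W$ has played at least $n-2\ell-3$ outsiders. By Lemma 3.2, each $v\in W\setminus\{c\}$ also has at least $\ell-1$ revealed losses inside $W$. Adding $(2\ell+1)(n-2\ell-3)+2\ell(\ell-1)$ to (1) gives
$$2(\ell+1)(n-\ell)-10\ell-7-(2\ell+1)\log n,$$
which is at least the claimed bound. ∎

### 3.2 Randomized Lower Bound

**Theorem 3.3.** *Fix $0\le\delta<1$ and let $n\ge2\ell+1$. Suppose that a randomized algorithm finds a champion of every $n$-vertex tournament with probability at least $1-\delta$. On some tournament whose champions lose exactly $\ell$ matches, its expected number of lookups is at least $(2-2\delta-o(1))\ell(n-\ell)$. The term $o(1)$ tends to zero as $\ell\to\infty$, uniformly in $n$.*

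The bound is tight: return an arbitrary player with probability $\delta$, and otherwise run the algorithm of Section 4.

**Lemma 3.4.** *Take $w$ champions of a tournament and mark $a$ losses of each. In expectation, the algorithm looks up at least $a((1-\delta)w-1)$ marked arcs.*

*Proof.* Reversing a loss $e$ of a champion $u$ makes $u$ the unique champion. A run that does not look up $e$ is unaffected by the reversal. So the probability of missing $e$ and returning a player other than $u$ is at most $\delta$. Thus $e$ is looked up with probability at least $1-\delta-\Pr[\text{output}=u]$. Summing over the marked arcs proves the lemma. ∎

*Proof of Theorem 3.3.* Put $k=\lfloor\sqrt\ell\rfloor$, $w=2(\ell-k)+1$ and $m=n-w$. If $m<16k$, then $n-\ell=(1+o(1))\ell$, and it suffices to apply Lemma 3.4 to all losses of all champions of $T_{n,\ell}$.

Assume $m\ge16k$. Let a set $W$ of $w$ players form a regular tournament, and fix any tournament on the $m$ outsiders. Independently for each $u\in W$, let $u$ lose to a uniformly random set of $k$ outsiders and beat the others. Every member of $W$ then has $\ell$ losses.

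An outsider with fewer than $\ell$ losses beats at least $j=\ell-2k+2$ members of $W$. Such an outsider exists with probability at most
$$m2^w(k/m)^j\le k2^w16^{1-j}=o(1).$$
Outside this event, all members of $W$ are champions. By Lemma 3.4, the algorithm looks up, in expectation, at least $(1-\delta-o(1))w(\ell-k)$ arcs inside $W$ and at least $(1-\delta-o(1))wk$ losses of $W$ to outsiders.

We now bound the cost of finding the latter. For each $u\in W$, draw a uniformly random binary word of length $m$ with $k$ ones. By symmetry, we may answer the $q$-th lookup between $u$ and an outsider with the $q$-th letter, where a one means that $u$ loses. If $f_q$ counts the ones among the first $q$ letters, then
$$\mathbb E\max_q\,(f_q-kq/m)=O(k^{2/3}). \tag{2}$$
To see this, consider the $O(k^{1/3})$ positions that equal $m$ or are multiples of $\lceil m/k^{1/3}\rceil$. Each $f_q$ has variance at most $k$, so the largest deviation at these positions has expectation $O(k^{2/3})$. Rounding $q$ up to such a position does not decrease $f_q$ and changes $kq/m$ by $O(k^{2/3})$.

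By (2), the expected number of lookups between $W$ and the outsiders is at least $(1-\delta-o(1))wm$. The expected number of lookups touching $W$ is therefore at least
$$(1-\delta-o(1))\,w(m+\ell-k)=(2-2\delta-o(1))\,\ell(n-\ell).$$
At most $wn$ arcs touch $W$, so the exceptional event contributes only $o(\ell n)$. Some tournament outside that event satisfies the claim. ∎

## 4 Optimal Deterministic Algorithm

### 4.1 Algorithm Description

We assume that $n$ exceeds a sufficiently large absolute constant; otherwise we play all matches. Set
$$\lambda=\lceil\log n\rceil,\qquad L=\lambda^6,\qquad R=\lambda^7,\qquad K=\lambda^8,$$
$$d=\lambda^{16},\qquad \eta=\lambda^{-3},\qquad g=\left\lfloor\frac{\lambda}{32\log\lambda}\right\rfloor .$$

A player is *complete* when all its matches have been played. The *stopping test* succeeds if some complete player $c$ satisfies $lost[c]<lost[v]$ for every incomplete $v$. When it succeeds, we return the complete players with the fewest losses.

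The algorithm has two stages. The first consists of at most $R$ rounds of about $n$ lookups each, and it handles small $\ell$. The second handles large $\ell$. Restarting between the stages would spoil the constant when $\ell$ is comparable to $R$. The first stage therefore also collects about $R/2$ reusable losses for each remaining contender.

#### First stage

Initially all players are in the *pool*, and they leave it by being *promoted*. Some promoted players are later chosen as *leaders*. A *candidate* is a promoted player that has never been chosen as a leader and has $lost\le K$. Pool players and candidates are *active*. A player that ceases to be active never becomes active again.

An undirected graph $H$ records the matches played between two pool players. A pool player is *fresh* if it has lost none of the matches played in the current round.

A player is *hit* in round $j$ if, at the start of that round, either

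- it is in the pool, or
- it is a candidate that has lost to the leader of round $j$ in a match outside $H$.

Every round after the first is either *greedy* or *balancing*. Let $\sigma_j$ be the number of balancing rounds before round $j$, and define the *threshold* $\theta_j=L+\sigma_j/2$. A player that has been hit in $s$ balancing rounds has *weight* $\omega=(1-\eta)^s$. The weight of a set is the sum of the weights of its members.

> **Algorithm 1 (first stage).**
>
> In round 1, play a balanced knock-out tournament on $V$, record its matches in $H$, promote its winner, and run the stopping test. Then, for $j=2,\dots,R$:
>
> 1. If some candidate has $lost\le\theta_j$, the round is greedy, and its leader $u_j$ is a candidate minimizing $lost$.
> 2. Otherwise the round is balancing. Its leader $u_j$ is a candidate $u$ maximizing $\omega(u)+\eta\,\omega(N_u)$, where $N_u$ is the set of candidates that lost to $u$ outside $H$. If there are no candidates, the round has no leader.
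> 3. The leader, if any, plays its unplayed matches until it is complete or has $lost>K$.
> 4. While two fresh players have degrees less than $d$ in $H$ and distance at least $g$ in $H$, play their match and add it to $H$.
> 5. Promote the players that are still fresh.
> 6. While two candidates have not met, play their match.
> 7. Run the stopping test.

#### Second stage

Let $V'$ be the set of players that were never leaders, and let $U$ be the set of pairs in $V'$ that are not edges of $H$. Every ordered pair of distinct players of $V'$ receives a *label* $\xi(u,v)\in\{1/n,2/n,\dots,1\}$, chosen as in Lemma 4.8 below.

Each $u\in V'$ has a *progress* $p_u\in\{0,1/n,\dots,1\}$, initially $0$. We say that $u$ has *reached* $v$ if $\xi(u,v)\le p_u$. A pair of $U$ is *covered* if one of its players has reached the other. Let $c_p(v)$ be the number of covered pairs whose match $v$ loses.

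> **Algorithm 2 (second stage).**
>
> Repeat until the stopping test succeeds:
>
> 1. If some leader is incomplete and every incomplete player has $lost>K$, play all remaining matches of all leaders.
> 2. Otherwise make a *move*. Among the players with $p_v<1$, choose $v$ minimizing $c_p(v)$. Increase $p_v$ by $1/n$ and play all unplayed covered pairs. If now $p_v=1$, also play the remaining matches between $v$ and the leaders.

**Theorem 4.1.** *Algorithms 1 and 2 together form a deterministic algorithm that is not given $\ell$ and returns all champions of any $n$-vertex tournament. It makes at most*
$$\left(2+O\!\left(\frac{\log\log n}{\log n}\right)\right)(\ell+1)(n-\ell)$$
*lookups. If $2\ell+1\le g$, it makes at most $2(\ell+1)n+O(n/\log n)$ lookups. The implied constants are absolute.*

### 4.2 Correctness

If the stopping test succeeds, no incomplete player is a champion, so the output is correct. In the other direction:

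$$\text{if the test fails, some incomplete player has } lost\le\ell. \tag{3}$$

Indeed, take a champion $c$. If $c$ is incomplete, it is such a player. If $c$ is complete, the failure of the test for $c$ supplies one.

It remains to check that a move is available whenever one is required. Let $v$ be an incomplete player minimizing $lost[v]$. Since line 1 of Algorithm 2 does not apply, either all leaders are complete or $lost[v]\le K$. Incomplete leaders have $lost>K$, so in both cases $v\in V'$. Players with progress $1$ are complete. Hence

$$\text{before each move, some } v\in V' \text{ has } p_v<1 \text{ and } lost[v]\le\ell. \tag{4}$$

Line 1 runs at most once and there are at most $n^2$ moves, so the algorithm terminates.

### 4.3 Complexity of the First Stage

We begin with the sparsity of $H$ and the cost of the rounds.

**Lemma 4.2.** *The graph $H$ has maximum degree at most $d$ and no cycle of length at most $g$. If $|A|\le\lambda^{17}$, the edges of $H$ inside $A$ can each be assigned to an endpoint so that every vertex receives at most two.*

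*Proof.* Round 1 creates a tree of maximum degree at most $\lambda$, and line 4 preserves the first two properties. In a subgraph of minimum degree at least three, the non-backtracking walks of length $\lfloor g/2\rfloor$ from one vertex have distinct endpoints. Such a subgraph thus has at least $2^{\lfloor g/2\rfloor}>\lambda^{17}$ vertices. So we can repeatedly delete from $A$ a vertex of degree at most two, assigning to it its remaining edges. ∎

**Lemma 4.3.** *The first $r\le R$ rounds make at most $rn+O(n/\lambda)$ lookups.*

*Proof.* Charge each lookup to its loser. While in the pool, a player loses at most once per round. This accounts for at most $rn$ lookups, and it shows that $H$ has at most $Rn$ edges.

After promotion, a player loses at most $R$ times to a current leader. Each of its other losses occurs in a match that it starts with $lost\le K$. So it is charged $O(K)$ times after promotion.

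At most $2Rn/d$ players ever reach degree $d$ in $H$. The other players promoted in a given round are pairwise at distance less than $g$, so there are at most $d^g\le\sqrt{2n}$ of them. The total charge after promotion is
$$O\big(K(Rn/d+R\sqrt n)\big)=O(n/\lambda).\qquad∎$$

Next we relate hits to actual losses.

**Lemma 4.4.** *With at most one exception, the hits of a player can be assigned to distinct losses of that player. A hit in round $i$ is assigned an edge of $H$ or a loss to $u_i$, revealed by the end of round $i$.*

*Proof.* A pool player loses exactly one new match in each round before the round of its promotion. That match is in $H$ or is against the current leader. The hit in the round of promotion is the exception. A hit of a candidate is assigned the loss that defines it, which is outside $H$. Different rounds have different leaders, so all these losses are distinct. ∎

Let $\mu_j$ be the value of $lost[u_j]$ at the start of round $j$. The following lemma shows that there cannot be many leaders with small $\mu_j$.

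**Lemma 4.5.** *Let $J$ be a set of $w\ge1$ rounds that have leaders. Let $h$ be the number of edges of $H$ among these leaders, and let $o_j$ be the number of hits of $u_j$ in rounds outside $J$. Then*
$$w\le2\max_{j\in J}(\mu_j-o_j)+3+\frac{2h}{w}\le2\max_{j\in J}(\mu_j-o_j)+7 .$$
*After $r\le R$ rounds, $J$ may also include a fictitious round $r+1$ whose leader is any current candidate.*

*Proof.* Take $i<j$ in $J$ with $u_iu_j\notin H$. The player $u_j$ is active at the start of round $i$, and at that time all candidates have met. So either $u_j$ is hit in round $i$, or it is a candidate already known to beat $u_i$.

Let $a_j$ count the hits of $u_j$ in rounds of $J$. Let $b_j$ count the losses of $u_j$ to later leaders of $J$ that are outside $H$ and known at the start of round $j$. We have shown that
$$\sum_{j\in J}(a_j+b_j)\ge\binom w2-h .$$
The losses assigned to $u_j$ by Lemma 4.4 are in $H$ or against earlier leaders, so none is counted by $b_j$. Hence $\mu_j\ge o_j+a_j+b_j-1$, and
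$$\sum_{j\in J}(\mu_j-o_j)\ge\binom w2-h-w .$$
Dividing by $w$ gives the first inequality. Lemma 4.2 gives $h\le2w$ and thus the second. We used only that each leader is a candidate at the start of its round, so the fictitious round is covered. ∎

Balancing rounds hit every active player about half of the time.

**Lemma 4.6.** *For $2\le j\le R+1$, every player that is active at the end of round $j-1$ has been hit in at least $\sigma_j/2-5\lambda^4$ balancing rounds.*

*Proof.* Consider a balancing round in which the candidates have total weight $Q>0$. We claim that some candidate $u$ satisfies
$$\omega(u)+\eta\,\omega(N_u)\ge\eta\left(\tfrac12-3\eta\right)Q .$$
This is clear if some candidate has weight at least $\eta Q$, so suppose that none does. The candidates have all met and each has at most $K$ known losses, so there are at most $2K+1$ of them. By Lemma 4.2, the products $\omega(u)\omega(v)$ over the edges of $H$ between candidates sum to at most $2\eta Q^2$. Therefore
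$$\sum_u\omega(u)\,\omega(N_u)\ge\frac{Q^2-\eta Q^2}{2}-2\eta Q^2\ge\left(\tfrac12-3\eta\right)Q^2,$$
and the claim follows by averaging.

The leader ceases to be active, and every player that is hit loses an $\eta$ fraction of its weight. All pool players are hit. So each balancing round multiplies the total active weight by at most $1-\eta(\frac12-3\eta)$. This total starts at $n$ and never increases.

An active player with $s$ hits in $\sigma$ balancing rounds thus satisfies
$$(1-\eta)^s\le n\exp\!\big(-\eta\sigma(\tfrac12-3\eta)\big).$$
Since $-\ln(1-\eta)\le\eta/(1-\eta)$ and $\sigma\le R$, we get $s\ge\sigma/2-4\eta\sigma-\lambda/\eta\ge\sigma/2-5\lambda^4$. ∎

We can now bound the number of rounds and describe what is passed to the second stage.

**Lemma 4.7.** *Suppose that the stopping test fails after round $r\le R$.*

1. *If $2\ell+1\le g$, then $r\le2\ell+1$.*
2. *If $\ell\le L$, then $r\le2\ell+4$.*
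3. *If $\ell\le K$, then $r\le2\ell+10\lambda^4+7$.*
4. *If $r=R$, every active player has at least $R/2-2L$ known losses that are in $H$ or against leaders.*

*Proof.* For parts 1–3 we may assume $\ell\le K$ and $r\ge2\ell+2$. By (3), some incomplete player has $lost\le\ell$. It is not in the pool, whose members have $r$ known losses, and it is not a former leader. So it is a candidate, and we make it the leader of a fictitious round $r+1$.

Call round $j$ *good* if $j=r+1$, or if it is greedy and $\mu_j\le\ell$.

*Case A: some round $k\in[2,r]$ with $\theta_k\ge\ell$ is not good, or $\ell\le L$.*

If such a round $k$ exists, take the last one. Thresholds never decrease, so all later rounds are good. At the start of round $k$ no candidate had $lost\le\ell$, since otherwise that round would be good. Hence $u_{k+1},\dots,u_{r+1}$ were all in the pool at that time.

If no such round exists, then $\ell\le L$ and all rounds from 2 onwards are good. The same conclusion then holds with $k=2$, because $u_2$ is the only player promoted in round 1.

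Apply Lemma 4.5 to $J=\{k+1,\dots,r+1\}$. Here $w=r+1-k$, $\mu_j\le\ell$ and $o_j=k$, so
$$r\le2\ell+2-k+\frac{2h}{w}\le2\ell+\frac{2h}{w}\le2\ell+4 .$$
This proves part 2, and part 3 in this case.

For part 1, the test also failed after round $2\ell+2$, so we may take $r=2\ell+2$. Then $w\le2\ell+1\le g$, so the leaders of $J$ induce a forest in $H$ and $h<w$. The display gives $r<2\ell+2$, a contradiction.

*Case B: $\ell>L$, and every round with threshold at least $\ell$ is good.*

Put $\sigma=\sigma_{r+1}$. Every balancing round has threshold below $\ell$, and thresholds are multiples of $1/2$. Hence $L+\sigma/2\le\ell$.

Let $J$ consist of the greedy rounds and round $r+1$, so that $w=r-\sigma$. Take $j\in J$. If $j\le r$ and $\theta_j<\ell$, then $\mu_j-\sigma_j/2\le L\le\ell-\sigma/2$. Otherwise $\mu_j\le\ell$ and $\sigma_j=\sigma$. In both cases Lemma 4.6 gives
$$\mu_j-o_j\le\ell-\sigma/2+5\lambda^4 .$$
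Lemma 4.5 yields $r-\sigma\le2\ell-\sigma+10\lambda^4+7$, which completes part 3.

For part 4, let $J$ be the set of greedy rounds. Lemma 4.6 gives $\mu_j-o_j\le L+5\lambda^4$ for $j\in J$, so $|J|\le3L$ by Lemma 4.5. There are thus at least $R-1-3L$ balancing rounds. By Lemmas 4.6 and 4.4, every active player has at least
$$(R-1-3L)/2-5\lambda^4-1\ge R/2-2L$$
losses of the required kind. ∎

### 4.4 Complexity of the Second Stage

For $B\subseteq A\subseteq V'$ and a progress vector $p$, define:

- $p(A)=\sum_{u\in A}p_u$;
- $e_p(A)$, the number of covered pairs inside $A$;
- $f_p(A,B)$, the number of pairs $(u,v)\in A\times B$, $u\ne v$, such that $u$ has reached $v$.

Put $\varepsilon(x)=x/\lambda^3+10\lambda^4$.

**Lemma 4.8.** *For every $V'$ and $U$ there is a labeling with the following properties.*

*(a) For each $u$, no value occurs more than $\lambda$ times among the labels $\xi(u,\cdot)$.*

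*(b) For all $B\subseteq A\subseteq V'$ and all $p$, the numbers $e_p(A)$ and $f_p(A,B)$ differ by at most $|A|\,\varepsilon(p(A))$ from, respectively,*
$$\sum_{\{u,v\}\in U,\ u,v\in A}\big(1-(1-p_u)(1-p_v)\big)\qquad\text{and}\qquad\sum_{u\in A}p_u\,|B\setminus\{u\}| .$$

*Proof.* Choose the labels independently and uniformly. Property (a) fails with probability at most $n^2/\lambda!=o(1)$.

For (b), fix $A$ with $|A|=a\ge1$, a subset $B$, and the restriction of $p$ to $A$. Let $x=p(A)$. Each of the two numbers is a sum of independent indicators whose mean is the displayed expression, and this mean is at most $ax$.

By Bernstein's inequality [13], such a sum with mean $M$ deviates from $M$ by more than $\sqrt{2Mt}+t$ with probability at most $2e^{-t}$. For $t=5a\lambda$, this deviation is at most $a(\sqrt{10x\lambda}+5\lambda)\le a\,\varepsilon(x)$. For each $a$ there are at most $(2n(n+1))^a$ choices. So (b) fails with probability at most
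$$\sum_{a\ge1}4\,(2n(n+1))^a\,n^{-5a}=o(1).\qquad∎$$

The properties hold for all sets and all progress vectors at once, so we may apply them to those produced by the algorithm. The next lemma shows that the minimum of $c_p$ is at least about half of the total progress.

**Lemma 4.9.** *Suppose that after $N$ moves the algorithm chooses a player with $c_p\le\kappa$ for a further move. Then $X=N/n$ satisfies*
$$X\le2\kappa+O(\kappa/\lambda+\lambda^6).$$

*Proof.* Assume $X\ge\lambda$ and write $\varepsilon=\varepsilon(X)$. For $0\le s\le N$, let $p^s$ be the progress vector after $s$ moves, and let $v_s$ be the player chosen next. The values $m_s=c_{p^s}(v_s)$ are nondecreasing.

We follow the set $A_s=\{v_s,\dots,v_N\}$ of players that are still going to move. Let $\alpha_s$ be the average of $c_{p^s}$ over $A_s$. Each member of $A_s$ has progress below $1$ at time $s$, and has $c_p\le\kappa$ when it is next chosen. Hence
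$$m_s\le\alpha_s\le\kappa .$$

Starting from time $0$, divide time into phases. A phase that starts at time $s$, with $|A_s|>\lambda$, ends at the first time $s'$ with $|A_{s'}|\le(1-1/\lambda)|A_s|$. We stop when $|A_s|\le\lambda$. There are $O(\lambda^2)$ phases. At most $\lambda$ players move afterwards, so the phases account for total progress at least $X-\lambda$.

Fix a phase and write
$$A=A_s,\qquad B=A\setminus A_{s'},\qquad p=p^s,\qquad p'=p^{s'},$$
$$x=s/n,\qquad x'=s'/n,\qquad \Delta=x'-x .$$
The sets $A_s$ shrink by at most one player per move, so $|B|\le|A|/\lambda+1\le2|A|/\lambda$. We bound
$$G=\sum_{v\in A}\big(c_{p'}(v)-c_p(v)\big)$$
from both sides.

*Lower bound.* Every newly covered pair inside $A$ has its loser in $A$, so $G\ge e_{p'}(A)-e_p(A)$. Put $q_v=1-p_v$ and $\rho=\sum_{v\in A}q_v$, and define $q'_v$ and $\rho'$ likewise from $p'$. Then $\rho-\rho'=\Delta$, and
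$$\sum_{\{u,v\}\subseteq A}(q_uq_v-q'_uq'_v)\ge\frac{\rho^2-\rho'^2}{2}-\frac{|A|}{2}.$$

We must discard the edges of $H$ from this sum. Each term is at most $1$, and also at most $(q_u-q'_u)+(q_v-q'_v)$. By Lemma 4.2, the edges of $H$ contribute at most $2|A|$ if $|A|\le\lambda^{17}$. Otherwise they contribute at most $d\Delta\le|A|\Delta/\lambda$.

All moves from time $s$ to time $N$ are made by members of $A$, so $\rho\ge X-x$. Also $|A|-\rho=p(A)\le x$. Together these give $\rho/|A|\ge1-x/X$. In the same way, $\rho'/|A|\ge1-x'/X$. Therefore
$$\frac{\rho^2-\rho'^2}{2|A|}=\Delta\,\frac{\rho+\rho'}{2|A|}\ge\int_x^{x'}\Big(1-\frac yX\Big)\,dy .$$
By Lemma 4.8(b),
$$\frac{G}{|A|}\ge\int_x^{x'}\Big(1-\frac yX\Big)\,dy-\frac{\Delta}{\lambda}-3\varepsilon. \tag{5}$$

*Upper bound.* Let $v\in B$. Just before its last move in the phase, its count of covered losses is at most $m_{s'}\le\alpha_{s'}$. That move adds at most $\lambda$, by Lemma 4.8(a). Any later increase within the phase occurs because a member of $A$ newly reaches $v$. By Lemma 4.8(b), the number of such events over all $v\in B$ is at most
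$$f_{p'}(A,B)-f_p(A,B)\le|B|\Delta+2|A|\varepsilon .$$
The average of $c_{p'}$ over $A\setminus B$ is $\alpha_{s'}$. Hence
$$|A|\alpha_s+G=\sum_{v\in A}c_{p'}(v)\le|A|\alpha_{s'}+|B|(\lambda+\Delta)+2|A|\varepsilon,$$
and so
$$\frac{G}{|A|}\le\alpha_{s'}-\alpha_s+\frac{2\Delta}{\lambda}+3\varepsilon. \tag{6}$$

Combine (5) and (6) and sum over the phases. The differences $\alpha_{s'}-\alpha_s$ telescope, which gives
$$\kappa\ge\int_0^{X-\lambda}\Big(1-\frac yX\Big)\,dy-\frac{3X}{\lambda}-O(\lambda^2\varepsilon)=\frac X2-O\Big(\frac X\lambda+\lambda^6\Big).$$
Rearranging proves the lemma. ∎

*Proof of Theorem 4.1.* Correctness was shown in Section 4.2. Suppose first that the algorithm stops in the first stage. By Lemma 4.7, the number of rounds is at most:

- $2\ell+2$, if $2\ell+1\le g$;
- $2\ell+5$, if $2\ell+1>g$ and $\ell\le L$;
- $2\ell+O(\lambda^4)$, if $\ell>L$ (this is trivial for $\ell>K$).

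In every case this is at most $(2+O(1/g))(\ell+1)$. The stopping test succeeded, and all complete players other than leaders need not be considered separately, by the following observation. If $\ell\le K$, then $n=(1+O(1/\lambda))(n-\ell)$. If $\ell>K$, the whole stage costs only $O(Rn)=O(\ell n/\lambda)$. So Lemma 4.3 gives both claimed bounds.

Now suppose that the second stage is reached. By Lemma 4.7(3), or trivially if $\ell>K$, we have $\ell\ge R/3$ and $R\le2\ell+O(\ell/\lambda)$. In particular, $L=O(\ell/\lambda)$.

Before any move, consider the player $v$ given by (4).

- If $\ell\le K$, then $v$ was active at the end of the first stage. The losses in Lemma 4.7(4) are not pairs of $U$, so $c_p(v)\le\ell-R/2+2L$.
- If $\ell>K$, then $c_p(v)\le\ell$ and $R\le\ell/\lambda$.

Thus every move is made by a player with $c_p\le\ell-R/2+O(\ell/\lambda)$. Let $X$ now denote the final total progress. Applying Lemma 4.9 just before the last move, if there is one, gives
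$$Y:=R+X\le2\ell+O(\ell/\lambda). \tag{7}$$

Put $n'=|V'|$. By Lemma 4.8(b), the number of covered pairs is at most
$$\binom{n'}2-\frac{(n'-X)^2-n'}{2}+n\,\varepsilon(X)\le nX-\frac{X^2}{2}+O(\ell n/\lambda).$$
At most $X$ players reach progress $1$, and their matches against leaders cost at most $RX$. By (3), line 1 of Algorithm 2 runs only if $\ell>K$, and it then costs at most $Rn\le\ell n/\lambda$. The first stage costs $Rn+O(n/\lambda)$.

Since $RY=O(\ell n/\lambda)$, the total is at most
$$nY-\frac{Y^2}{2}+O(\ell n/\lambda).$$
The function $y\mapsto ny-y^2/2$ increases on $[0,2\ell]$ and has derivative at most $n$ for $y\ge0$. By (7), the total is therefore at most $2\ell(n-\ell)+O(\ell n/\lambda)$. As $n-\ell>n/2$, the theorem follows. ∎

### 4.5 Implementation Details

The properties in Lemma 4.8 depend only on $V'$ and $U$, which are known when the second stage begins. The algorithm can therefore find a labeling by exhaustive search, without any lookups. This search takes exponential time, while everything else takes polynomial time.

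Drawing the labels at random instead gives a polynomial-time algorithm. It is always correct, since Section 4.2 uses no property of the labels. It meets the bound of Theorem 4.1 with probability $1-o(1)$.

## 5 Generalization of the Problem

In *top-$k$ retrieval* we want $k$ players with the fewest losses. Let $\ell_k$ be the $k$-th smallest number of losses. The bound for this problem in [1] is $O(\ell_kn)$.

**Theorem 5.1.** *There is a deterministic algorithm for top-$k$ retrieval that is not given $\ell_k$ and, whenever $\ell_k\le(n-1)/2$, makes at most $(2+O(\log\log n/\log n))(\ell_k+1)(n-\ell_k)$ lookups.*

*Proof.* Change the stopping test to require $k$ complete players, each with fewer losses than $lost[v]$ for every incomplete $v$. Return the best $k$ complete players.

If this test fails, either one of the true top $k$ players is incomplete, or they are all complete and some incomplete player has $lost\le\ell_k$. So (3) holds with $\ell_k$ in place of $\ell$. The analysis of Section 4 uses the integer $\ell$ only through (3) and the inequality $2\ell<n$, so it applies unchanged. ∎

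## 6 Conclusion

The deterministic lookup complexity of finding a champion with $\ell$ losses is $(2+o(1))(\ell+1)(n-\ell)$, and one algorithm attains it for all $\ell$ at once. This settles the question about the leading constant in [1]. As $\ell\to\infty$, zero-error randomized algorithms have the same constant.

Three questions remain: the randomized constant for fixed $\ell$, the exact lower-order terms, and whether the optimal constant can be achieved deterministically in $O((\ell+1)n)$ time.
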